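# The Dealer Matters: The Computational Complexity of Learning Predictions Without a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction profile model maintains a few predictions about a partially observable environment and treats whatever the environment does as unmodeled input. Its size can be independent of the process that generates this input, and one might hope that the cost of learning it is too. We show that it is not. Consider just two predictions, updated by affine, non-expansive maps, which the agent may test at any one step of each length-$H$ episode. Polynomially many episodes suffice to learn them, and so does polynomial time if the inputs are independent. If the input process has a clock and four bits of memory, however, no polynomial-time learner exists unless learning parity with noise is easy. If the best known algorithm for that problem is essentially optimal, learning takes time $2^{\Omega(\sqrt H)}$. An algorithm that lumps nearby predictions together runs in time $2^{O(\sqrt{H\log H})}$, and we prove unconditionally that this exponent is optimal for statistical query learners. Finally, we give a dichotomy: under the same hardness assumption, marginals of a fixed set of hidden bits are learnable in polynomial time exactly when one probe shows all the bits. Predicting less can therefore be far harder than predicting more.

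## 1. Introduction

An agent in a complicated world rarely needs to predict all of it. Talvitie and Singh (2011) proposed that it model only the evolution of a short vector of predictions, called the *prediction profile*. Their leading example is Three Card Monte. A generative model of that game has to capture how the dealer chooses swaps, while a prediction profile model has three states whoever the dealer is.

That is a statement about the size of the model. The purpose of a small model is to be easy to learn, and here much less is known. The algorithm of Talvitie and Singh has no efficiency guarantee, and it assumes that there are finitely many profiles. They asked how to remove this assumption, and suggested either lumping nearby profiles together or fitting continuous dynamics to them.

Some difficulty is to be expected if the predictions depend on memory that they do not reflect, or if the dynamics magnify tiny differences between profiles. Either feature can conceal an arbitrary automaton. We exclude both and ask the basic question that remains. *If a few predictions determine their own next values in a stable way, and can be tested at any time, can they be learned efficiently whatever the dealer does?*

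We show that the answer is no, already for two predictions, and that the true cost is exponential in roughly the square root of the horizon. We also identify conditions under which lumping does work in polynomial time.

### 1.1 An Example

Two cards lie face down, each red or black. At every step the dealer makes a visible gesture. A gesture may invert a card's color, copy one card onto the other, or replace a card at random. The agent does not know what each gesture does. At any moment it may turn over one card, which ends the game. It wants to maintain two numbers: the probability that each card is red.

Each gesture transforms these numbers by an affine map that does not increase distances in the maximum norm. This suggests an easy method. Learn the predictions for the first step, regress the outcomes at the second step on them, and continue forward in time.

The method works against a dealer who gestures independently at random. Another dealer, though, can make gestures that are correlated with the agent's current errors. The regression then mistakes part of the old error for an effect of the new gesture. We will construct a dealer who uses this to turn an imperceptible error into a large one, against every efficient learner.

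### 1.2 Episodes, Probes and Profiles

Let $\mathcal X$ be an alphabet of $K\ge2$ *symbols*, each standing for an action-observation pair. An episode presents symbols $x_1,\dots,x_H$, and $h_t=x_1\cdots x_t$ is the history. The *dealer* is the distribution of this sequence.

A *probe* is an action that returns one observation and ends the episode. There are $m$ *tests of interest*, each consisting of a probe and an observation. The profile $\phi(h)\in[0,1]^m$ lists their success probabilities after history $h$. Throughout, $m$ is a constant, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2.

**Definition 1.** A *learner* plays independent episodes. In each it reads symbols one at a time and may apply a probe at any point. It then outputs a predictor $\hat\phi:\mathcal X^H\to[0,1]^m$ of any form. Its *error* is
$$\big(\mathbb E\|\hat\phi(h_H)-\phi(h_H)\|^2\big)^{1/2},$$
where the expectation is over training and a fresh history from the same dealer. Its running time includes one evaluation of $\hat\phi$.

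**Definition 2.** Suppose that $P\subseteq[0,1]^m$ contains the initial profile, and that there are maps $f_x:P\to P$ with $\phi(hx)=f_x(\phi(h))$. The environment is *$L$-stable*, for $L\geq 1$, if every composition of these maps is $L$-Lipschitz. It is *affine on $P$* if $P$ is a polytope and the maps are affine.

The affine self-maps of a polytope form a bounded set that is closed under composition. So an affine environment is $L$-stable with $L$ depending only on $P$. No bound is placed on the number of profiles.

A *two-card game* is an environment that is affine on $[0,1]^2$ and has two probes. Probe $i$ returns a sign, and $\phi_i$ is the probability that this sign is $+1$.

## 2. The Complexity of Two Predictions

We use two standard notions of hardness. For $s,a\in\mathbb F_2^d$, write $\chi_s(a)=(-1)^{s\cdot a}$. In *learning parity with noise* (LPN), an algorithm must distinguish between two sample oracles. The first fixes a uniform $s$ and returns pairs $(a,y)$, where $a$ is uniform and $y$ is $\chi_s(a)$ negated with probability $\nu_0$. The second returns uniform pairs. Call LPN *$T(d)$-hard* if, for all large $d$, no algorithm (possibly non-uniform) with running time $T(d)$ has advantage at least $1/d^2$.

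**Assumption 3.** *For each constant $\nu_0\in(0,1/2)$:*

- *Standard form: LPN is $T(d)$-hard for every polynomial $T$.*
- *Strong form: LPN is $2^{\alpha d/\log d}$-hard for some $\alpha>0$.*

The strong form says that the algorithm of Blum, Kalai, and Wasserman (2003) is optimal up to the constant in its exponent.

**Definition 4** (after Kearns, 1998)**.** A *statistical query* consists of a strategy for playing one episode and a function $\psi\in[-1,1]$ of what is seen. It is answered with $\mathbb E\psi$, up to an adversarial error of at most the *tolerance* $\lambda\le1$. The *cost* of a statistical query learner is its number of queries divided by $\lambda$.

Our main result follows.

**Theorem 5.** *Consider learning two-card games with horizon $H$ and $K=2H^2$ symbols to error $1/100$.*

1. *With unlimited computation, $O(H^2\log H)$ episodes suffice.*
2. *Time $2^{O(\sqrt{H\log H})}$ suffices for every dealer. Polynomial time suffices if the symbols are independent.*
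3. *Under the standard form of Assumption 3, no learner runs in polynomial time. Under the strong form, every learner takes time $2^{\Omega(\sqrt H)}$.*
4. *Unconditionally, the optimal cost of a statistical query learner is $2^{\Theta(\sqrt{H\log H})}$.*

*The lower bounds hold for dealers with a clock and four bits of memory.*

Section 3 proves the upper bounds. Section 4 constructs the hard games, and Section 5 proves the lower bounds.

## 3. Learning by Lumping

We first record that data is not the obstacle.

**Proposition 6.** *For a fixed polytope $P$, environments that are affine on $P$ can be learned to error $\epsilon$ from $O(K\epsilon^{-4}\log(2H/\epsilon))$ episodes.*

*Proof.* See Appendix A.1. □

### 3.1 The Algorithm

The algorithm combines the lumping suggested by Talvitie and Singh with forward training (Ross & Bagnell, 2010). It has a *stride* $q$ and a *resolution* $D$. Choose checkpoints $0=t_0<\dots<t_R=H$ at most $q$ apart, where $R=\lceil H/q\rceil$.

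At checkpoint $r$ the model is in a state $Z_r\in\{0,1/D,\dots,1\}^m$, with $Z_0$ fixed arbitrarily. This state is looked up in a table indexed by the *cell*
$$Y_r=(Z_{r-1},\;x_{t_{r-1}+1}\cdots x_{t_r}).$$

The tables are learned in order. Let $N=4D^2(D+1)^mK^q$. To learn table $r$, run $N$ fresh episodes for each test of interest and apply its probe at time $t_r$. Within each cell, average the success indicators (using 0 if there are none) and round to the grid. The final predictor is $Z_R$, and the running time is $N\cdot\mathrm{poly}(H,\log N)$.

Write $\phi_r=\phi(h_{t_r})$, $\mu_r=\mathbb E[\phi_r\mid Y_r]$ and $\bar\phi_r=\mathbb E[\phi_r\mid Z_r]$. Conditional quantities are computed with the tables fixed. Outer expectations also average over training.

**Lemma 7.** *We have $\mathbb E\|\mu_r-\bar\phi_r\|^2\le\mathbb E\|\mu_r-Z_r\|^2\le m/D^2$, and hence*
$$\mathbb E\|\phi_r-Z_r\|^2\le\mathbb E\|\phi_r-\mu_r\|^2+m/D^2.\tag{1}$$
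*The same bounds can be achieved with $O(N)$ statistical queries per table, at tolerance $1/(4N)$.*

*Proof.* Fix the earlier tables and one test. A cell of probability $p$ receives $n\sim\mathrm{Bin}(N,p)$ samples. Its average has mean squared error at most $\mathbb E[1/(n+1)]\le1/(Np)$. Weighting by $p$ and summing over at most $(D+1)^mK^q$ cells gives $1/(4D^2)$. Rounding moves the average by at most $1/(2D)$, so each coordinate contributes at most $1/D^2$.

The first inequality holds because $\bar\phi_r=\mathbb E[\mu_r\mid Z_r]$. Inequality (1) holds because $\phi_r-\mu_r$ is orthogonal to every function of $Y_r$.

With statistical queries, estimate $p$ and the joint probability of the cell and success, and clip their ratio to $[0,1]$. Its error is at most $\min(1,4\lambda/p)$. The weighted squared error of each cell is therefore again at most $4\lambda=1/N$. □

### 3.2 Arbitrary Dealers

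**Proposition 8.** *For fixed $L$, every $L$-stable environment can be learned to error $\epsilon$ in time, or at statistical query cost,*
$$\mathrm{poly}(K,1/\epsilon)\cdot2^{O(\sqrt{H\log K})}.$$
*If $L=1$, polynomial time suffices.*

*Proof.* Let $V_r=\mathbb E\|\phi_r-Z_r\|^2$. Given $Y_r$, the profile $\phi_r$ is a fixed $L$-Lipschitz function of $\phi_{r-1}$. The variance of a random vector is half the expected squared distance between two independent copies. Thus
$$\mathbb E\|\phi_r-\mu_r\|^2\le L^2\,\mathbb E\,\mathrm{Var}(\phi_{r-1}\mid Y_r).$$
The right side is zero for $r=1$. For $r>1$ it is at most $L^2V_{r-1}$, since $Y_r$ determines $Z_{r-1}$. By (1), $V_R\le mRL^{2R}/D^2$.

Take $D=\lceil\sqrt{mR}\,L^R/\epsilon\rceil$ and $q=\lceil\sqrt{H/\log K}\rceil$. Then $R\le\sqrt{H\log K}+1$ and $K^q\le K2^{\sqrt{H\log K}}$. If $L=1$, take $q=1$ instead. □

In particular, a game with one card is easy, since affine self-maps of $[0,1]$ are 1-Lipschitz.

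### 3.3 When Errors Do Not Compound

In two further cases a stride of one suffices. The first restricts the dealer.

**Proposition 9.** *For a fixed polytope $P$, environments that are affine on $P$ and have independent symbols can be learned in time $\mathrm{poly}(K,H,1/\epsilon)$.*

*Proof.* See Appendix A.2. □

The second restricts the tests. It asks that they determine the belief over the relevant hidden state.

**Definition 10.** The tests are *$\gamma$-complete*, for $0<\gamma\le1$, if there are hidden states $S_t$ in a finite set and a splitting $x_t=(x_t',x_t'')$ with the following properties.

1. The move $x_t'$ is independent of $S_{t-1}$ given $h_{t-1}$.
2. The pair $(S_t,x_t'')$ is independent of $h_{t-1}$ given $(S_{t-1},x_t')$.
3. We have $\phi(h_t)=B\pi(h_t)$, where $\pi(h_t)$ is the conditional law of $S_t$. The matrix $B$ has entries in $[0,1]$, and $\|B(\pi-\pi')\|\ge\gamma\|\pi-\pi'\|_1$ for all distributions $\pi,\pi'$.

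The move may depend arbitrarily on history, while $x_t''$ may carry evidence about the hidden state. The learner is not given $B$ or the splitting.

**Proposition 11.** *With $\gamma$-complete tests, lumping learns to error $\epsilon$ in time $\mathrm{poly}(K,H,1/\gamma,1/\epsilon)$.*

*Proof.* See Appendix A.3. □

## 4. A Dealer Who Hides the Predictions

The dealer will maintain a bias in the cards whose sign the learner cannot guess. Such a bias can be multiplied by a secret parity, one piece at a time, without revealing anything, because every intermediate probe appears to have mean zero. At first the bias is simply too small to detect. The difficulty is to make it grow while keeping it hidden, using only non-expansive updates.

To do this, the dealer announces a noisy hint about each card's sign. The hint's update subtracts exactly the bias that the hint would lead an observer to expect, so the card still appears unbiased. When the hint is wrong, the subtraction *increases* the true bias. The dealer then hides both signs again and, if possible, keeps a card whose hint was wrong.

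### 4.1 The Game

Fix integers $J,\ell\ge1$ and $b\ge2$ with $J(4\ell+2)\le H$, and put $d=\ell b$. Let
$$\rho=\tfrac{99}{100},\qquad c=\tfrac15,\qquad g=\tfrac7{25},\qquad\Gamma=\rho^2(1+cg)=1.0349856>2^{1/21}.$$
Set $M_0=\Gamma^{-J}\le2^{-J/21}$. For $j=1,\dots,J$, define $\delta_j\in(0,1)$ and $M_j$ by
$$\delta_j=(1-\delta_j)\,c\rho M_{j-1},\qquad M_j=\Gamma(1-\delta_j)M_{j-1}.\tag{2}$$
Then $1/M_j=(1/M_{j-1}+c\rho)/\Gamma$, and so
$$1/M_J\le1+c\rho/(\Gamma-1)<7.\tag{3}$$

Write the profile as $\phi_i=\frac12+\frac14v_i$, so that probe $i$ returns a sign with mean $v_i/2$. The dealer privately keeps a sign $\sigma_i$ for each card. Initially $v_1=v_2=M_0$ and $\sigma_1=\sigma_2=1$. There are three operations.

- **Scramble card $i$.** The $r$th scramble of the game has a secret $s_r\in\mathbb F_2^d$, fixed across episodes. The dealer draws a uniform $a\in\mathbb F_2^d$ and announces it in $\ell$ pieces of $b$ bits. Piece $p$ multiplies $v_i$ by $(-1)^{s_r^{(p)}\cdot a^{(p)}}$, where the superscript selects the $p$th piece. In total $v_i$ is multiplied by $\chi_{s_r}(a)$. The dealer multiplies $\sigma_i$ by $\chi_{s_r}(a)\eta$, where the *noise* $\eta$ is a new random sign with mean $\rho$.

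- **Hint, in stage $j$.** The dealer draws independent signs $e_1,e_2$ with mean $c$ and announces $z=(\sigma_1e_1,\sigma_2e_2)$. This symbol sets $v_i\leftarrow(1-\delta_j)v_i-\delta_jz_i$ for both cards.

- **Copy.** If $e_1\ne e_2$, let $k$ be the index with $e_k=-1$. Otherwise choose $k$ by a fair coin. The dealer announces $k$, which sets both coordinates of $v$ to $v_k$, and sets both private signs to $\sigma_k$.

The game has $J$ stages, followed by idle symbols up to time $H$. Each stage runs as follows:

> scramble card 1, scramble card 2, hint, scramble card 1, scramble card 2, copy.

Every symbol is tagged with its time, so $H2^b$ symbols suffice. Each acts on $\phi$ by an affine self-map of $[0,1]^2$ and preserves the condition $v\in[-1,1]^2$. This is therefore a two-card game. The dealer can update $\sigma_i$ piece by piece, and needs to remember only $\sigma_1,\sigma_2,e_1,e_2$.

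### 4.2 The Bias Grows

For the analysis we allow two other ways to run a scramble. In a *delayed* scramble, $v_i$ is left alone until the last piece and is then multiplied by $\chi_{s_r}(a)$. An *ideal* scramble is a delayed one in which $\chi_{s_r}(a)$ is replaced by a new uniform sign $\tau$, in the updates of both $v_i$ and $\sigma_i$. In all cases we regard $\sigma_i$ as changing at the last piece.

In the world $W_r$, the first $r$ scrambles are ideal and the rest are real. The world $W_r'$ is the same, except that scramble $r$ is delayed. Thus $W_0$ is the actual game, and $W_{4J}$ involves no secrets. In every world, probe $i$ has mean $v_i/2$ given everything that has happened.

**Lemma 12.** *In every world, let $w_j$ be the common value of $\sigma_1v_1$ and $\sigma_2v_2$ after stage $j$. Then $\mathbb Ew_j=M_j$, and $w_j$ is independent of the sequence of announced indices $k$.*

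*Proof.* A scramble multiplies $\sigma_iv_i$ by its noise. A hint replaces it by $(1-\delta_j)\sigma_iv_i-\delta_je_i$. If $\eta_i,\eta_i'$ are the two noises of card $i$ in stage $j$, then
$$w_j=\eta_k'\big((1-\delta_j)\eta_kw_{j-1}-\delta_je_k\big).$$
The variables $\eta_k,\eta_k',e_k,w_{j-1}$ are independent. Also, $e_k=1$ exactly when $e_1=e_2=1$, which has probability $9/25$. So $\mathbb Ee_k=-g$. By induction and (2),
$$\mathbb Ew_j=\rho\big((1-\delta_j)\rho M_{j-1}+\delta_jg\big)=\rho^2(1+cg)(1-\delta_j)M_{j-1}=M_j.$$

Now exchange the two cards' variables in one stage and reverse its coin. This preserves their joint law and the triple $(\eta_k,\eta_k',e_k)$, but changes $k$. Hence $k$ is independent of the triple. Different stages use independent variables, and $w_j$ is a function of the triples. □

### 4.3 The Bias Stays Hidden

**Lemma 13.** *In $W_{4J}$, we have $\mathbb E[v_i\mid h_t]=0$ at every time $t$ from the end of the first scramble of card $i$ onward.*

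*Proof.* After an ideal scramble, $\sigma_i$ is uniform and independent of the noise and of everything earlier. Call this value a *fresh sign*. The world can be generated from independent ingredients: the vectors $a$, the fresh signs, the noises, the signs $e_i$, and the coins. The products $\sigma_iv_i$ and the indices $k$ depend only on the last three kinds.

Each hint coordinate $z_i$ is $e_i$ times a fresh sign that enters no other symbol. So the hints and the vectors $a$ are uniform and jointly independent of those three kinds of ingredient. Among the symbols, only the indices $k$ carry information about them.

Suppose first that the hint of stage $j$ has been given, but the next scramble of card $i$ has not ended. Then $\sigma_i=z_ie_i$, and
$$v_i=z_i\big((1-\delta_j)\,e_i\eta_iw_{j-1}-\delta_j\big).$$
The index $k$ of this stage has not been announced. Together with Lemma 12, this shows that $e_i,\eta_i,w_{j-1}$ and $h_t$ are independent. Hence
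$$\mathbb E[v_i\mid h_t]=z_i\big((1-\delta_j)c\rho M_{j-1}-\delta_j\big),$$
which is zero by (2).

At all other times in question, $\sigma_i$ equals a fresh sign that has entered no symbol of $h_t$, and $h_t$ determines which fresh sign this is. So $\sigma_i$ is uniform given $h_t$ and the product $\sigma_iv_i$. The conditional mean of $v_i$ is again zero. □

**Lemma 14.** *Fix the secrets and any strategy for playing one episode. What the learner sees has the same law in $W_{r-1}$ and $W_r'$ if $r\ge3$. If $r\le2$, the two laws are within total variation distance $M_0/2$.*

*Proof.* The law of what is seen is determined by the law of the symbols and the conditional means $\mathbb E[v_i\mid h_t]$. Run the two worlds with the same randomness. They have the same symbols. They also have the same $v$, except for the scrambled card strictly inside scramble $r$.

Let $v^\circ$ be that card's value when the scramble begins. Inside the scramble, its value is $v^\circ$ in $W_r'$ and $\pm v^\circ$ in $W_{r-1}$, with the sign determined by the pieces announced so far. These pieces are independent of everything earlier, and before the scramble both worlds agree with $W_{4J}$. For $r\ge3$, Lemma 13 therefore makes both conditional means zero. For $r\le2$ we have $v^\circ=M_0$, so the probabilities of a probe's outcomes differ by at most $M_0/2$. □

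## 5. Lower Bounds

By Lemma 14, once the earlier scrambles are ideal, the partial parities of the next scramble are invisible. It remains to replace its full parity by a random sign. This parity influences the dealer and the probe, and we supply each with its own noisy copy.

### 5.1 Reduction from Parity with Noise

Let $\nu=(1-\rho)/2$ and $\nu_0=\nu^2/(\nu^2+(1-\nu)^2)$. We use LPN with this constant noise rate.

**Lemma 15.** *Given $s_{r+1},\dots,s_{4J}$ and one oracle sample, an episode can be simulated in time $\mathrm{poly}(H)$, using coins of rational bias. With the LPN oracle for secret $s_r$, it is an episode of $W_r'$. With the uniform oracle, it is an episode of $W_r$.*

*Proof.* Let the sample be $(a,y)$. In both cases $y$ may be viewed as a sign $\tau$ negated with probability $\nu_0$. In the first case $\tau=\chi_{s_r}(a)$. In the second, $\tau$ is uniform and independent of $a$.

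With probability $2\nu(1-\nu)$, let $(\tau',\tau'')$ be a uniformly random pair of unequal signs. Otherwise let it be $(y,y)$. Given $(a,\tau)$, both entries differ from $\tau$ with probability $\nu^2$, and each unequal pair has probability $\nu(1-\nu)$. So $\tau'\tau$ and $\tau''\tau$ are independent signs with mean $\rho$, independent of $(a,\tau)$.

Simulate the earlier scrambles ideally and the later ones with their secrets. In scramble $r$, announce $a$ and multiply the dealer's sign by $\tau'$. The dealer never consults $v$, so all symbols have the correct law.

Suppose that the learner probes card $i$. From the announced symbols and the earlier ideal signs, compute the values $v^+,v^-\in[-1,1]$ that $v_i$ would have for $\tau=1$ and $\tau=-1$. Return a sign with mean
$$\frac{v^++v^-}{4}+\frac{\tau''}{\rho}\cdot\frac{v^+-v^-}{4}.$$
This has absolute value at most $1/(2\rho)<1$. The sign $\tau''$ is used nowhere else. Given $\tau$ and the rest of the episode it has mean $\rho\tau$, so the returned sign has mean $v_i/2$, as required. □

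**Proposition 16.** *Suppose that a learner with running time $T$ has error at most $1/100$ for every choice of secrets, and that $1200(T+1)\le2^{J/21}$. Then LPN in dimension $d$ has a distinguisher with running time $T\cdot\mathrm{poly}(H)$ and advantage at least $1/(5000J)$.*

*Proof.* Choose the secrets uniformly and consider the following experiment. Run the learner, then play one more episode to time $H$ and probe card 1, obtaining $y$. Put $\hat u=2\hat\phi_1(h_H)-1$, or $\hat u=0$ if the learner exceeds its time. Accept with probability $(1+\hat uy)/2$. Let $p_r$ and $p_r'$ be the acceptance probabilities in $W_r$ and $W_r'$.

Lemma 13 gives $p_{4J}=1/2$. In $W_0$, put $u=2\phi_1(h_H)-1=v_1/2$. By Lemma 12 and (3), $\|u\|_{L^2}\ge\mathbb E[\sigma_1u]>1/14$. The error guarantee gives $\|\hat u-u\|_{L^2}\le1/50$. By Cauchy–Schwarz,
$$\mathbb E[\hat uy]=\mathbb E[\hat uu]\ge\|u\|_{L^2}\big(\|u\|_{L^2}-\tfrac1{50}\big)>\tfrac1{300}.\tag{4}$$
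So $p_0-p_{4J}>1/600$.

The experiment uses at most $T+1$ episodes. By Lemma 14,
$$\sum_{r=1}^{4J}|p_{r-1}-p_r'|\le(T+1)M_0\le\tfrac1{1200},\qquad\text{and hence}\qquad\sum_{r=1}^{4J}(p_r'-p_r)>\tfrac1{1200}.$$
The distinguisher picks $r$ uniformly, draws the later secrets, and runs the experiment using Lemma 15. Its advantage exceeds $1/(4800J)$. Rounding the coin biases to $\mathrm{poly}(H)$ bits leaves advantage at least $1/(5000J)$. □

The proof uses the learner only through (4). It therefore also rules out learning to guess the final color of card 1 with probability above $1/2+1/600$, although an agent that knows $\phi$ succeeds with probability above $1/2+1/28$.

### 5.2 Statistical Queries

The same sequence of worlds combines with the Fourier argument of Blum et al. (1994).

**Proposition 17.** *Let $\beta=4J\,2^{-d/2}+2M_0$. A statistical query learner with error at most $1/100$ for every choice of secrets has cost at least $1/(300\beta)-1$.*

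*Proof.* Fix a query $\psi$. Let $E_r$ and $E_r'$ be its expectations in $W_r$ and $W_r'$, given the secrets. Draw the vector $a$ and sign $\tau$ of scramble $r$ at the start of the episode, and let $G(a,\tau)$ be the conditional expectation of $\psi$ in $W_r$. This function does not depend on $s_r$, and
$$E_r'-E_r=\mathbb E_a\Big[\chi_{s_r}(a)\,\frac{G(a,1)-G(a,-1)}2\Big].$$
By Parseval's identity, the mean square of this difference over a uniform $s_r$ is at most $2^{-d}$. Summing over $r$ and using Lemma 14 gives
$$\mathbb E_{\text{secrets}}|E_0-E_{4J}|\le\beta.\tag{5}$$

Consider a reference run in which every query is answered by its value $E_{4J}$. Its queries and its final predictor are independent of the secrets. Let the actual oracle give this answer whenever the tolerance permits. If there are $Q$ queries, then by (5) and Markov's inequality the actual run departs from the reference run with probability at most $Q\beta/\lambda$.

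Now apply (5) to the query $\hat uy$ built from the reference predictor. For this query $E_{4J}=0$, by Lemma 13. So the actual run has $\mathbb E[\hat uy]\le\beta+Q\beta/\lambda$. Comparing with (4) finishes the proof. □

### 5.3 Proof of Theorem 5

Parts 1 and 2, and the upper bound in part 4, follow from Propositions 6, 8 and 9. For the lower bounds take $b=\lceil\log H\rceil$ and $\ell=\lfloor(H/J-2)/4\rfloor$. The game then uses at most $2H^2$ symbols.

For part 3 take $J=\lfloor\sqrt H\rfloor$. Then $d=\Theta(\sqrt H\log H)$, and $1/(5000J)\ge1/d^2$ for large $H$. By Proposition 16, either $1200(T+1)>2^{J/21}$, or LPN has a distinguisher with this advantage and running time $T\cdot\mathrm{poly}(d)$. Since $H\le d^2$ for large $H$, the standard assumption rules out polynomial $T$. Since $d/\log d=\Theta(\sqrt H)$, the strong assumption gives $T\ge2^{\Omega(\sqrt H)}$.

For part 4 take $J=\lfloor\sqrt{H\log H}\rfloor$. Then $d=\Theta(\sqrt{H\log H})$ and $\beta\le2^{-\Omega(\sqrt{H\log H})}$. Apply Proposition 17. □

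## 6. Which Sets of Tests Can Be Learned

Partial models often track several small groups of variables separately, as in the local models of Talvitie and Singh (2009). We can classify all test sets of the following kind.

Fix $n$ cards and a family $\mathcal F$ of subsets whose union is $[n]$. For each $F\in\mathcal F$ there is a probe that shows the colors of the cards in $F$, and each of its outcomes is a test of interest. Let $P_{\mathcal F}$ be the polytope of profiles induced by distributions on $\{\pm1\}^n$. An *$\mathcal F$-game* is an environment that is affine on $P_{\mathcal F}$. Proposition 8 applies to all such games.

**Theorem 18.** *If $[n]\in\mathcal F$, then $\mathcal F$-games can be learned in time $\mathrm{poly}(K,H,1/\epsilon)$ for every dealer. Otherwise, the lower bounds of Theorem 5 hold for learning $\mathcal F$-games to some constant error $\epsilon_{\mathcal F}>0$.*

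*Proof.* If $[n]\in\mathcal F$, then $P_{\mathcal F}$ is affinely isomorphic to the simplex of distributions on colorings. Each $f_x$ thus corresponds to a stochastic matrix. Let $S_t$ be the chain that starts from the initial distribution and is driven by these matrices, using randomness independent of the dealer. Definition 10 holds with $x_t''$ empty and $\gamma=2^{-n/2}$, so Proposition 11 applies.

Otherwise, let $U$ be a minimal set contained in no member of $\mathcal F$. Then $|U|\ge2$. Split $U$ into disjoint nonempty sets $U_1,U_2$, each of which lies in some member of $\mathcal F$. For a coloring $y$, write $y_A=\prod_{i\in A}y_i$. For $u\in[-1,1]^2$, consider the distribution
$$p_u(y)=2^{-n}(1+u_1y_{U_1})(1+u_2y_{U_2}).$$
Its marginal on $F\in\mathcal F$ is
$$2^{-|F|}\Big(1+\sum_{i:\,U_i\subseteq F}u_iy_{U_i}\Big),$$
and the sum has at most one term. So the profile $\iota(u)$ of $p_u$ is affine in $u$. The map $\kappa:P_{\mathcal F}\to[-1,1]^2$ that reads off $(\mathbb Ey_{U_1},\mathbb Ey_{U_2})$ is also affine, and $\kappa\circ\iota$ is the identity.

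Write a two-card game in the coordinates $u=2\phi-1$. Keep its dealer, apply $\iota$ to its initial profile, and replace each $f_x$ by $\iota\circ f_x\circ\kappa$. The result is an $\mathcal F$-game with profile $\iota(u(h))$.

Each probe $F$ of this game can be simulated. If $U_i\subseteq F$, probe card $i$ and return a uniform coloring of $F$ whose product over $U_i$ is the observed sign. If $F$ contains neither set, return a uniform coloring. Finally, apply an affine extension of $\kappa$ to the learned predictor and clip the result. This yields a two-card learner whose error is larger by at most a constant factor. □

For example, the game of Section 4 can be played with two physical cards. If the agent may also turn over both cards together, and learns the additional predictions, then the same game against the same dealer takes only polynomial time to learn.

## 7. Related Work

The closest learning guarantees are for predictive state inference machines (Sun, Venkatraman, Boots, & Bagnell, 2016), which apply forward training to predictive states in uncontrolled systems. These are consistent with unlimited data. Their finite-sample bound compares each update with the best update applied to the learner's own inexact state, so it does not control the distance from the true predictions. Our results concern that distance. Guarantees for generative models under rank or observability conditions (Hsu, Kakade, & Zhang, 2009; Golowich, Moitra, & Rohatgi, 2022) impose those conditions on the entire environment, including the dealer.

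Noisy parity is a classical source of hardness for probabilistic automata and hidden Markov models (Kearns et al., 1994; Mossel & Roch, 2005; Han, Jiang, & Wu, 2024). Those constructions keep a running parity in hidden state, where observations reveal little or nothing about it. In our games the tested predictions are the whole state of the recursion being learned, and the recursion is stable. Wies, Levine, and Shashua (2023) showed that parities become learnable when all intermediate values along a sequence are supplied. Theorem 5 shows that one noisy intermediate label per sequence can fail to remove such hardness, even when the learner chooses its position.

Rohatgi, Block, Huang, Krishnamurthy, and Foster (2025) used LPN to show that efficient learners of *misspecified* autoregressive models must amplify error, ruling out approximation factors of the form $e^{(\log H)^{1-\Omega(1)}}$. They also trade computation for accuracy by processing blocks of symbols, as our stride does. Our model is exactly specified, and the hidden bias grows by a factor exponential in $\sqrt H$. Golowich, Moitra, and Rohatgi (2024) simulate structured noise from LPN samples to separate exploration from prediction; the first step of Lemma 15 is an elementary transformation of that kind.

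Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for off-policy evaluation under history-dependent logging. Those bounds concern sample size under a change of policy. Here training and evaluation use the same distribution, and few samples are needed.

## 8. Conclusions and Future Directions

A prediction profile model can leave the dealer out of its representation, but the dealer still governs the cost of learning it. For two stable, affine predictions, that cost rises from polynomial to exponential in about $\sqrt H$, under the strong LPN assumption and unconditionally for statistical queries. The lower bounds apply to predictors of any form, including continuous models. Lumping with a suitable stride is close to optimal, and it is efficient whenever the tests determine a belief over the relevant state. This gives a computational reason to learn more predictions than the task requires.

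The results have limits. The lower bound uses the fact that a probe ends the episode, and does not cover settings in which many undisturbing probes can be made along one trajectory. Under LPN, a factor of $\sqrt{\log H}$ remains between the two exponents. The degree of the polynomial in Proposition 11 grows with the number of tests, and we do not know whether this is necessary. Finally, it would be interesting to extend Theorem 18 from marginals to arbitrary polytopes of profiles.

## Appendix A.

### A.1 Proof of Proposition 6

Let $\theta=\epsilon/(2L(H+1))$. Take a $\theta$-net of $P$, and a $\theta$-net of the affine self-maps of $P$ in the uniform norm. Both sets are bounded and have constant dimension. Choosing an initial profile and one map per symbol from these nets gives a class $\mathcal M$ of models with $\log|\mathcal M|=O(K\log(2H/\epsilon))$.

Along any history, replace the true initial profile and updates by their nearest net points, one at a time from first to last. By stability, each replacement changes the final profile by at most $L\theta$. So some model in $\mathcal M$ is within $\epsilon/2$ of $\phi$ at every history.

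Run $N$ episodes for each test, probing at time $H$. Choose the model that minimizes the sum over tests of the mean squared losses. For a fixed model, the expectation of this sum is its squared error plus a constant that does not depend on the model. By Hoeffding's maximal inequality, the expected largest deviation over $\mathcal M$ is $O(\sqrt{\log|\mathcal M|/N})$. The chosen model therefore has expected squared error at most
$$\epsilon^2/4+O\big(\sqrt{\log|\mathcal M|/N}\big).$$
Taking $N=O(\epsilon^{-4}\log|\mathcal M|)$ suffices. □

### A.2 Proof of Proposition 9

Use stride one. Let $A_x$ be the linear part of $f_x$. On vectors parallel to $P$, define
$$Q_t(\xi)=\mathbb E\|A_{x_H}\cdots A_{x_{t+1}}\xi\|^2.$$
These quadratic forms satisfy $Q_H(\xi)=\|\xi\|^2$ and $Q_t(\xi)\le L^2\|\xi\|^2$. Independence of the symbols gives $Q_{t-1}(\xi)=\mathbb EQ_t(A_{x_t}\xi)$.

Let $\Psi_t=\mathbb EQ_t(\phi_t-\bar\phi_t)$, so that $\Psi_0=0$. Since $x_t$ is independent of $h_{t-1}$, we have $\mu_t=f_{x_t}(\bar\phi_{t-1})$. Hence $\phi_t-\mu_t=A_{x_t}(\phi_{t-1}-\bar\phi_{t-1})$, and $\mathbb EQ_t(\phi_t-\mu_t)=\Psi_{t-1}$. By orthogonality and Lemma 7,
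$$\Psi_t=\Psi_{t-1}+\mathbb EQ_t(\mu_t-\bar\phi_t)\le\Psi_{t-1}+L^2m/D^2.$$
By (1), the squared error is at most $\Psi_{H-1}+m/D^2\le HL^2m/D^2$. Take $D=\lceil L\sqrt{mH}/\epsilon\rceil$. □

### A.3 Proof of Proposition 11

Use stride one. As in the analysis of approximate filtering by Boyen and Koller (1998), we use a measure of error that obeys data processing. Let $I_t=I(S_t;h_t\mid Z_t)$, in nats, with the tables fixed. Then $I_0=0$, and
$$\begin{aligned}
I(S_t;h_t\mid Y_t)&\le I(S_t,x_t'';\,h_{t-1}\mid Z_{t-1},x_t')\\
&\le I(S_{t-1};\,h_{t-1}\mid Z_{t-1},x_t')\\
&\le I(S_{t-1};\,h_{t-1},x_t'\mid Z_{t-1})=I_{t-1}.
\end{aligned}$$
The first and third inequalities are the chain rule. The second is data processing, using property 2 of Definition 10. The equality is property 1.

Passing from $Y_t$ to $Z_t$ increases this information by $\mathbb E[\mathrm{Ent}\,\pi(Z_t)-\mathrm{Ent}\,\pi(Y_t)]$, where $\pi(\cdot)$ denotes the conditional law of $S_t$ and $\mathrm{Ent}$ is entropy. Property 3 implies that there are at most $m+1$ hidden states. Since $|1+\ln p|\le p^{-1/2}$ on $(0,1]$,
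$$|\mathrm{Ent}\,\pi-\mathrm{Ent}\,\pi'|\le2\sum_s\sqrt{|\pi_s-\pi_s'|}\le2\sqrt{(m+1)\|\pi-\pi'\|_1}.$$
Also $\|\pi(Z_t)-\pi(Y_t)\|_1\le\|\bar\phi_t-\mu_t\|/\gamma$. Averaging over training, Jensen's inequality and Lemma 7 give
$$\mathbb EI_t\le\mathbb EI_{t-1}+\frac{2(m+1)}{\sqrt{\gamma D}}.$$

Finally, $\|\phi_H-\mu_H\|^2\le\frac m4\|\pi(h_H)-\pi(Y_H)\|_1^2$. By Pinsker's inequality, its expectation is at most $\frac m2\,\mathbb E\,I(S_H;h_H\mid Y_H)\le\frac m2\,\mathbb EI_{H-1}$. By (1), the squared error is at most
$$\frac{m(m+1)H}{\sqrt{\gamma D}}+\frac m{D^2}.$$
A resolution $D=O(H^2/(\gamma\epsilon^4))$ suffices. □
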